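# Achieving √K Strong Regret and Constraint Violation at Every History via Model-free RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong regret and strong constraint violation prevent errors in different episodes of a constrained Markov decision process (CMDP) from cancelling. They still let errors cancel inside an episode, because the constraint is averaged over the states that the episode might reach. We remove this second cancellation in linear CMDPs. The expected future values of $m$ utilities must exceed state-dependent thresholds after every history, and each episode is charged for its largest shortfall. Our model-free algorithm SSPI achieves $\tilde O(dH^3\sqrt{mK})$ strong regret and violation over $K$ episodes, where $d$ is the feature dimension and $H$ the horizon. It needs no Slater's condition, safe policy or coverage assumption. The initial states and thresholds may follow any feasible sequence fixed in advance. If thresholds are present at $L$ steps, the running time is $\mathrm{poly}(d,|\mathcal A|)\,K^{O(\min\{m,L\})}$. We prove that the order of this exponent is optimal under the randomized Exponential Time Hypothesis (ETH). To our knowledge, this is the first regret bound for such constraints with function approximation.

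## 1. Introduction

In a CMDP (Altman, 1999), an agent maximizes expected reward while keeping expected utilities above given thresholds. Efroni et al. (2020) observed that the usual measures of online performance allow unsafe episodes to be offset by overly safe ones. They proposed *strong* regret and violation, which add up only the positive errors.

For linear CMDPs, Peng et al. (2026) proposed the model-free algorithm APMPO, with strong bounds of $\tilde O(\sqrt K)$ under Slater's condition and $\tilde O(K^{3/4})$ without it. Zhou (2026) then obtained $\tilde O(d^{5/2}H^2\sqrt K)$ for one constraint without Slater's condition.

These guarantees only partly achieve the purpose of the strong metrics. Suppose a vehicle meets ice in half of its trips. A policy can be reckless on ice, very cautious otherwise, and have zero strong violation. The cancellation between episodes has moved inside the expectation, and a passenger who is already on the ice gains nothing from the average. To exclude this, the constraint must hold conditionally on what has happened so far.

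There is then one constraint for every history, and Markov policies no longer suffice. A large state space rules out storing dual variables. APMPO suggests a way forward, since it computes its multiplier from the current value estimate, and such a computation can be made at any state. However, the resulting value functions depend on whole Pareto frontiers at later steps. The parametric covering argument for linear MDPs does not apply to them. This leads to our question:

*Can a model-free algorithm achieve $\sqrt K$ strong regret and violation in linear CMDPs when errors may cancel neither across episodes nor across states, and at what computational cost?*

We answer both parts with Sealed-Sample Price Iteration (SSPI). Table 1 compares it with earlier work.

- **The rate remains $\sqrt K$.** SSPI achieves $\tilde O(dH^3\sqrt{mK})$ for both metrics, assuming only feasibility. Each episode may have its own initial state and thresholds, and is compared with its own best history-dependent policy.
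- **The computational exponent is $\Theta(\min\{m,L\})$.** SSPI runs in polynomial time if either the number of utilities or the number of constrained steps is bounded. Under randomized ETH, the exponent cannot be made $o(\min\{m,L\})$.
- **Standard CMDPs are the case $L=1$.** There SSPI handles any number of constraints in polynomial time, with regret linear in $d$.

| Method | Constraints hold at | Strong regret and violation without Slater's condition | Time |
|---|---|---|---|
| Peng et al. (2026) | initial state | $\tilde O(K^{3/4})$ | polynomial |
| Zhou (2026) | initial state, $m=1$ | $\tilde O(d^{5/2}H^2\sqrt K)$ | polynomial |
| Zhang et al. (2022) | every history, $m=1$ | planning only, known tabular model | polynomial |
| **SSPI** | initial state, any $m$ | $\tilde O(dH^3\sqrt{mK})$ | polynomial |
| **SSPI** | every history, any $m$ | $\tilde O(dH^3\sqrt{mK})$ | $K^{O(\min\{m,L\})}$ |

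*Table 1.* Comparison of guarantees. The last entry omits factors polynomial in the dimension and the number of actions.

## 2. Related Works

Strong metrics were studied in tabular CMDPs by Efroni et al. (2020), Müller et al. (2024) and Stradi et al. (2025). In linear CMDPs, Ghosh et al. (2024) bound strong violation with an exponential-time dual search. Kitamura et al. (2025) satisfy the constraint in every episode, given a strictly safe policy. These works, like Peng et al. (2026) and Zhou (2026), constrain only the value at the initial state. Instantaneous constraints (Wei et al., 2024; Zuo et al., 2026) apply at each step, but restrict only the current action.

Haviv (1996) showed that averaging a constraint over branches conflicts with Bellman's principle. Constraints on the value at each state appear in safe RL (Geibel & Wysotzki, 2005; Ma et al., 2021), without regret guarantees. In economics they are called participation constraints, and carrying a multiplier along the trajectory is the method of Marcet & Marimon (2019).

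The closest algorithmic work is Zhang et al. (2022). They solve known tabular problems with one such constraint by evaluating Pareto frontiers in chosen directions, and our planner uses the same representation. Gan et al. (2023) study tabular problems with more general incentive constraints and obtain $\tilde O(K^{2/3})$ regret.

Several of our tools have earlier sources. Solving constrained RL by a game over linear objectives follows Miryoosefi et al. (2019). Hiding outcomes from the sampling rule goes back to Auer (2002), and rare switching to Abbasi-Yadkori et al. (2011). Using untouched data after each switch resembles sketch switching (Ben-Eliezer et al., 2022) and policy replay (Cui et al., 2023). Replay is unavailable here, since a task may never recur. We dominate all transition laws by a barycentric spanner (Awerbuch & Kleinberg, 2008); Zhou (2026) also uses such a dominating measure.

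## 3. Problem Formulation

The CMDP has a standard Borel state space $\mathcal S$, an action set $\mathcal A$ of size $A$, and horizon $H$. Write $H_h=H-h+1$. Playing $a$ in state $x$ at step $h$ returns a reward and $m\ge1$ utilities, all in $[0,1]$, and a next state. Their joint law is unknown and depends only on $(h,x,a)$. The means are $r_h(x,a)$ and $g_h(x,a)\in[0,1]^m$, and the next state has law $P_h(\cdot\mid x,a)$.

The history $\tau_h$ contains all observations in the current episode up to the state $x_h$. A policy may use the history and private randomness. For $u\in\{r,g\}$, let

$$V^\pi_{u,h}(\tau_h)=\mathbb E^\pi\Big[\sum_{h'=h}^H u_{h'}(x_{h'},a_{h'})\,\Big|\,\tau_h\Big].$$

A *task* consists of an initial state $x_1$ and measurable thresholds $b_h:\mathcal S\to[0,H_h]^m$. The thresholds need have no relation to the features. The optimal value of the task is

$$\sup_\pi V^\pi_{r,1}(x_1)\quad\text{s.t.}\quad V^\pi_{g,h}(\tau_h)\ge b_h(x_h)\ \text{ almost surely, for all }h\in[H].\tag{1}$$

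Vector inequalities are coordinatewise. The standard CMDP has $b_h\equiv0$ for $h>1$. If the only utility is a final indicator of survival, then (1) bounds the conditional probability of failure throughout the episode.

**Performance metrics:** In episode $k$, the agent receives a task $(x_1^k,b^k)$, whose thresholds it can evaluate at any state. It then executes a policy $\pi_k$. With $V_k^\star$ the value of (1) for this task, define

$$\mathcal R_+(K)=\sum_{k=1}^K\big(V_k^\star-V^{\pi_k}_{r,1}(x_1^k)\big)_+,$$

$$\mathcal V_{\rm all}(K)=\sum_{k=1}^K\mathbb E^{\pi_k}\Big[\max_{h\in[H],\,i\in[m]}\big(b^k_{h,i}(x_h)-V^{\pi_k}_{g_i,h}(\tau_h)\big)_+\Big].$$

For a standard CMDP with one constraint, $\mathcal V_{\rm all}$ is exactly the strong violation of Peng et al. (2026). Let $L\ge1$ bound the number of steps with $b_h^k\not\equiv0$ in any task.

Memory is necessary, as a variant of Example 2 of Zhang et al. (2022) shows. Let the second state be $x$ or $x'$ with equal probability, with $b_2(x)=1$ and all other thresholds zero. Both lead to one final state, where the agent takes either reward 1 or utility 1. The optimal value is $1/2$. A Markov policy that takes the reward with probability $\alpha$ has regret plus violation $(1/2-\alpha)_++\alpha/2\ge1/4$.

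**Linear function approximation:** We use the model of Jin et al. (2020).

**Assumption 3.1** (Linear CMDP). There is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|_2\le1$. Each of $r_h,g_{h,1},\dots,g_{h,m}$ equals $\langle\phi,w\rangle$ for some unknown $w$ with $\|w\|_2\le\sqrt d$. Moreover, $P_h(\cdot\mid x,a)=\langle\phi(x,a),\mu_h(\cdot)\rangle$ for unknown signed measures satisfying $\|\int f\,d\mu_h\|_2\le\sqrt d\,\|f\|_\infty$.

**Assumption 3.2** (Tasks). The sequence of tasks is fixed before the interaction, and every task has a feasible policy.

The notation $\tilde O$ hides powers of $\log(dAHK/\delta)$.

## 4. Sealed-Sample Price Iteration

SSPI works with vectors of $M=m+2$ coordinates. Coordinate $0$ is the reward, and coordinates $1,\dots,m$ are the utilities. Coordinate $m+1$ is a *clock* that pays 1 at every step. Set

$$\ell_h=(r_h,g_h,1),\qquad \bar b_h(x)=\big(0,\ b_h(x),\ H\cdot\mathbb 1\{h=1\}\big).$$

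For a failure probability $\delta\in(0,1)$, the parameters are

$$\iota=4\log\frac{60dAHK}{\delta},\qquad\beta=4H\sqrt{M\iota},\qquad\kappa=20\iota,\qquad J=\lceil6dH\log(3K)\rceil,$$

$$p=\frac1{3J},\qquad\epsilon=\frac1{5K},\qquad n=\lceil5H^2\epsilon^{-2}\log M\rceil,\qquad\eta=\frac{\sqrt{8\log M/n}}{3H}.$$

A *price* is a probability vector in $\mathbb R^M$ whose entries are multiples of $1/(20HMK)$. Let $\Theta$ be the set of prices. For a probability vector $u$, obtain $[u]\in\Theta$ by rounding down and giving the remaining mass to coordinate 0. Then

$$|\Theta|\le(60HK)^M,\qquad|\langle[u]-u,z\rangle|\le\epsilon\quad\text{for all }z\in[0,2H]^M.\tag{2}$$

---

**Sealed-Sample Price Iteration**

**Initialization:** The pools $\mathcal P_1,\dots,\mathcal P_H$ are empty. Episode 1 begins an epoch.

**For episodes** $k=1,\dots,K$**:**

- **Opening.** If $k$ begins an epoch, do the following for each $h$.
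  1. Set $G_h=I/d+p\sum_{l\in\mathcal P_h}\psi_l\psi_l^\top$.
  2. Discard the old dataset $D_h$. Move each record of $\mathcal P_h$ to a new $D_h$, independently with probability $p$.
  3. Set $\Lambda_h=I/d+\sum_{l\in D_h}\phi_l\phi_l^\top$.
- **Policy execution.** Receive the task and set $\theta_1=e_0$. At step $h$, draw $(a_h,\theta_{h+1})$ from the lottery returned by $\mathrm{Plan}_h(x_h,\theta_h)$. If that call quits, play a fixed action from step $h$ onward.
- **Sealing.** Draw $h_k$ uniformly from $[H]$. Let $\phi_k$, $y_k\in[0,1]^M$ and $x'_k$ be the feature, observed payoff vector and next state at step $h_k$. Put
$$\psi_k=\phi_k\big/\max\big\{1,\sqrt\kappa\,\|\phi_k\|_{G_{h_k}^{-1}}\big\}.$$
Add the record $(\phi_k,\psi_k,y_k,x'_k)$ to $\mathcal P_{h_k}$, and forget the rest of the episode.
- **Switching.** Let $\sigma_k=\|\psi_k\|_{G_{h_k}^{-1}}$. End the epoch once the sum of $\sigma_k^2$ over its episodes reaches $1/p$.

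---

The planner defines vector-valued functions $v_h(x,\theta)$ recursively, starting from $v_{H+1}=0$. They are evaluated only when needed, and cached within the episode. It uses the optimistic estimates

$$\hat w_h(\theta)=\Lambda_h^{-1}\sum_{l\in D_h}\phi_l\big(y_l+v_{h+1}(x'_l,\theta)\big)^\top,$$

$$\hat q_h(x,a,\theta)=\mathrm{clip}_{[0,\,2H_h-1]}\Big(\hat w_h(\theta)^\top\phi(x,a)+\beta\|\phi(x,a)\|_{\Lambda_h^{-1}}\mathbf 1\Big),$$

where clipping is coordinatewise.

---

**Procedure** $\mathrm{Plan}_h(x,\theta)$

**For each target** $t\in\{0,\epsilon,2\epsilon,\dots,H\}$**:**

- Form a list of at most $M$ *tests* $(u_c,\gamma_c)$. It contains $(\theta,t)$, and $(e_i,\bar b_{h,i}(x))$ for every $i$ with $\bar b_{h,i}(x)>0$.
- For $s=1,\dots,n$, compute the following, breaking ties by a fixed rule:
$$\xi_s(c)\propto\exp\Big(\eta\sum_{s'<s}(\gamma_c-\langle u_c,z_{s'}\rangle)\Big),\qquad\theta^{(s)}=\Big[\sum_c\xi_s(c)u_c\Big],$$
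$$a^{(s)}=\arg\max_a\big\langle\theta^{(s)},\hat q_h(x,a,\theta^{(s)})\big\rangle,\qquad z_s=\hat q_h(x,a^{(s)},\theta^{(s)}).$$
- Let $\bar z=\frac1n\sum_sz_s$. *Accept* $t$ if $\langle u_c,\bar z\rangle\ge\gamma_c-4\epsilon$ for every test.

**Output:** If no target is accepted, *quit* and set $v_h(x,\theta)=0$. Otherwise use the run with the largest accepted target. Set $v_h(x,\theta)=\bar z+5\epsilon\mathbf 1$, and return the uniform lottery over its $n$ pairs $(a^{(s)},\theta^{(s)})$.

---

By construction,

$$v_h(x,\theta)\in[0,2H_h]^M,\qquad\text{and}\qquad v_h(x,\theta)\ge\bar b_h(x)\ \text{ unless the call quits}.\tag{3}$$

**Prices as memory.** The price summarizes all obligations incurred earlier in the episode. Each state adjusts it in response to its own predicted shortfalls and passes it on. The next price is drawn before the next state, so its effect can be estimated by regression, without a transition model.

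**Dead ends.** Some states may admit no feasible continuation. Quitting forfeits the remaining clock, while the threshold at step 1 demands the whole clock. This keeps the expected time spent after quitting small, without any feasibility margin.

**Comparison with standard value iteration.** Least-squares value iteration reuses all data, and pays for the resulting dependence with a covering number. Here $v_{h+1}$ depends on as many as $|\Theta|$ regression matrices, so a parameter count gives a polynomial loss in $K$. SSPI instead hides each outcome from all later episodes until its record is opened, and uses it for one epoch only. The regression noise is then independent of the targets, and the confidence radius depends only on $\log|\Theta|$.

## 5. Theoretical Results

### 5.1. Main Results

**Theorem 5.1.** *Under Assumptions 3.1 and 3.2, with probability at least $1-\delta$, SSPI satisfies*

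$$\mathcal R_+(K)\le10\beta HJ\sqrt K,\qquad\mathcal V_{\rm all}(K)\le1+20\beta HJ\sqrt K\log(HK).$$

*Both bounds are $\tilde O(dH^3\sqrt{mK})$. For $K\ge\max\{2,m,H\}$, SSPI uses $\mathrm{poly}(d,A)\,K^{O(\min\{m,L\})}$ arithmetic operations and evaluations of features, thresholds and elementary functions.*

For smaller $K$, the bounds hold for any policies. By the Azuma–Hoeffding inequality, the same rate holds if the expectation in $\mathcal V_{\rm all}$ is replaced by the largest shortfall along the trajectory actually observed.

**Corollary 5.2.** *In a feasible standard linear CMDP with any number $m$ of constraints, SSPI achieves $\tilde O(dH^3\sqrt{mK})$ strong regret and strong violation in polynomial time.*

For $m=1$, this gives both the Slater-free $\sqrt K$ rate and the linear dependence on $d$ asked for by Peng et al. (2026). Relative to Zhou (2026), it gains a factor $d^{3/2}$ and loses a factor $H$. Zhou also deploys Markov policies, where SSPI deploys mixtures of them, and needs a weaker norm condition on $\mu_h$. The exponent of $K$ in the regret is optimal, since stochastic bandits are a special case.

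### 5.2. Proof Outline

The four lemmas below are proved in Appendices A–D. The running time is established in Appendix E.

**The opened samples suffice.** Using the matrices in force in episode $k$, define

$$\omega_h(x,a)=\min\big\{\kappa^{-1/2},\|\phi(x,a)\|_{G_h^{-1}}\big\},\qquad W_k=\mathbb E^{\pi_k}\sum_{h=1}^H\omega_h(x_h,a_h).$$

**Lemma 5.3.** *With probability at least $1-2\delta/3$, we have $\Lambda_h\succeq G_h/2$ for all $h$ in every epoch, and $\sum_kW_k\le3HJ\sqrt K$.*

**Confidence without covering.** The exact backup is

$$q_h(x,a,\theta)=\ell_h(x,a)+\int v_{h+1}(x',\theta)\,P_h(dx'\mid x,a)\ \in[0,2H_h-1]^M.$$

Let $B_h$ be the set of states $x$ such that, for some $a\in\mathcal A$ and $\theta\in\Theta$,

$$\big\|\hat w_h(\theta)^\top\phi(x,a)-q_h(x,a,\theta)\big\|_\infty>\beta\|\phi(x,a)\|_{\Lambda_h^{-1}}.$$

Set $B_{H+1}=\emptyset$. These sets depend on the task and the opened data.

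**Lemma 5.4.** *With probability at least $1-\delta/3$, every episode $k$ satisfies $x_1^k\notin B_1$ and $P_h(B_{h+1}\mid x,a)\le\epsilon/H$ for all $h,x,a$.*

Assume from now on that the conclusions of both lemmas hold. For $x\notin B_h$, each coordinate of $\hat q_h-q_h$ lies between $0$ and $\min\{2H,2\beta\|\phi\|_{\Lambda_h^{-1}}\}$. Since $\Lambda_h\succeq G_h/2$ and $3\beta\kappa^{-1/2}\ge2H$,

$$q_h\le\hat q_h\le q_h+3\beta\,\omega_h\mathbf 1\qquad\text{outside }B_h.\tag{4}$$

**Optimism at every history.** Write $V_h^\pi=(V^\pi_{r,h},V^\pi_{g,h},H_h)$.

**Lemma 5.5.** *Let $\pi$ be feasible for the current task. Almost surely under $\pi$, for every $h$ with $x_h\notin B_h$ and every $\theta\in\Theta$, the call $\mathrm{Plan}_h(x_h,\theta)$ does not quit, and*

$$\langle\theta,v_h(x_h,\theta)\rangle\ge\langle\theta,V^\pi_h(\tau_h)\rangle.$$

**Regret and violation analysis.** Both errors are controlled within each episode, so no conversion from weak to strong regret is needed.

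**Lemma 5.6.** *Let $\Delta_k=3\beta W_k+2H/K$. Episode $k$ contributes at most $\Delta_k$ to $\mathcal R_+$, and at most $1/K+2\Delta_k\log(HK)$ to $\mathcal V_{\rm all}$.*

Lemma 5.3 gives $\sum_k\Delta_k\le9\beta HJ\sqrt K+2H\le10\beta HJ\sqrt K$. Summing Lemma 5.6 over $k$ proves both bounds of Theorem 5.1.

### 5.3. Lower Bounds

We next show that neither the order of the running-time exponent nor the requirement of a fixed task sequence can be improved. The proofs are in Appendix F.

**Theorem 5.7.** *Assume randomized ETH. Fix constants $C,c>0$ and a computable function $f$. No algorithm guarantees*

$$\mathbb E\,\mathcal V_{\rm all}(K)\le f(L)(dAH)^CK^{1-c}$$

*in time $f(L)(dAHK)^{o(L)}$ on all feasible instances with $m=2L$. This holds even for a single task in a known, deterministic, tabular CMDP.*

Together with Corollary 5.2, this separates the two kinds of cancellation. Excluding cancellation across episodes takes polynomial time for every $m$. Excluding it across states does not.

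**Proposition 5.8.** *Suppose the thresholds may depend on earlier trajectories. For every algorithm and every $K$, there are a linear CMDP with $d=H=A=2$ and $m=1$, and an adaptive rule producing feasible tasks, such that $\mathbb E[\mathcal R_+(K)+\mathcal V_{\rm all}(K)]\ge K/4$.*

## 6. Limitations and Future Work

We do not claim that the factor $dH^3\sqrt m$ is optimal. SSPI keeps one transition per episode, and its running time has high degree even when it is polynomial. Violations are bounded in total, and need not vanish in each episode. Proposition 5.8 rules out adaptive thresholds, but we leave open the case of fixed thresholds with adaptively chosen initial states.

## 7. Conclusion

In linear CMDPs, the $\sqrt K$ rate for strong regret and violation survives when constraints are imposed after every history. It requires no feasibility margin. The cost of this stronger requirement is a running-time exponent of order $\min\{m,L\}$, which is unavoidable under randomized ETH.

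## A. Proof of Lemma 5.3

We use the matrix Bernstein inequality (Tropp, 2012). Let $X_l$ be independent, mean-zero, symmetric $d\times d$ matrices with $\|X_l\|\le R$ and $\|\sum_l\mathbb EX_l^2\|\le\nu$. Then

$$\Pr\Big(\Big\|\sum_lX_l\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2/2}{\nu+Rt/3}\Big).$$

A superscript $j$ denotes the epoch. Call epoch $j$ *regular* if, for all $h$,

$$\tfrac12G_h^j\preceq I/d+\sum_{l\in D_h^j}\psi_l\psi_l^\top\preceq\tfrac32G_h^j.\tag{5}$$

Since $\psi_l\psi_l^\top\preceq\phi_l\phi_l^\top$, regularity implies $\Lambda_h^j\succeq G_h^j/2$.

**Step 1: the number of epochs.** Suppose epoch $j$ is regular and epoch $j+1$ begins. Let $N_h^j$ be the set of records added to $\mathcal P_h$ in epoch $j$. By (5), opening removes at most $\frac32pG_h^j=G_h^j/(2J)$ from the matrix of the pool. Hence

$$G_h^{j+1}\succeq\Big(1-\frac1{2J}\Big)\Big(G_h^j+p\sum_{l\in N_h^j}\psi_l\psi_l^\top\Big).\tag{6}$$

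Let $\Phi_j=\sum_h\log\det(dG_h^j)$. Use $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$, the switching rule, and $J\ge6dH$. This gives

$$\Phi_{j+1}-\Phi_j\ge-\frac{dH}J+\sum_h\log\Big(1+p\sum_{l\in N_h^j}\sigma_l^2\Big)\ge-\frac16+\log2>\frac12.$$

We have $\Phi_1=0$. Also $\operatorname{tr}G_h^j\le1+K$, so $\Phi_j\le dH\log(1+K)$. Therefore, if all epochs before $j$ are regular, then $j\le1+2dH\log(1+K)\le J$. In that case (6) also gives

$$G_h^j\succeq\big(1-\tfrac1{2J}\big)^JG_h^{j'}\succeq\tfrac12G_h^{j'}\qquad\text{for all }j'\le j.\tag{7}$$

**Step 2: all epochs are regular.** Condition on the past just before the opening in epoch $j$, and suppose all earlier epochs are regular. A record added in epoch $j'$ has $\|\psi_l\|^2_{(G_h^{j'})^{-1}}\le1/\kappa$. By (7), the vectors $\zeta_l=(G_h^j)^{-1/2}\psi_l$, for $l\in\mathcal P_h$, satisfy $\|\zeta_l\|_2^2\le2/\kappa$. By definition of $G_h^j$, they also satisfy $p\sum_l\zeta_l\zeta_l^\top\preceq I$.

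Apply matrix Bernstein to $X_l=(\mathbb 1\{l\in D_h^j\}-p)\zeta_l\zeta_l^\top$, with $R=\nu=2/\kappa$ and $t=1/2$. It shows that (5) fails for this $h$ with probability at most $2de^{-3\kappa/56}\le2de^{-\iota}$. There are at most $K$ epochs. So all epochs are regular, except with probability $2dHKe^{-\iota}\le\delta/3$.

**Step 3: summing the widths.** On this event there are at most $J$ epochs, and each has $\sum\sigma_k^2\le1/p+1\le4J$. By Cauchy–Schwarz, $\sum_k\sigma_k\le2J\sqrt K$.

Now $\sigma_k=\omega_{h_k}(x_{h_k},a_{h_k})\in[0,\kappa^{-1/2}]$. Its conditional mean, just before $\pi_k$ is executed, is $W_k/H$. The Azuma–Hoeffding inequality gives $\sum_kW_k/H\le\sum_k\sigma_k+\sqrt K$, except with probability $e^{-2\kappa}\le\delta/3$. Thus $\sum_kW_k\le3HJ\sqrt K$. ∎

## B. Proof of Lemma 5.4

**Step 1: deferred outcomes.** Until record $l$ is opened, later episodes depend on episode $l$ only through $(h_l,\phi_l)$. This uses Assumption 3.2, since the tasks do not react to the trajectory. The policies and opened datasets therefore have the same joint law in the following experiment. Stop episode $l$ after choosing its action at step $h_l$, and draw the outcome $(y_l,x'_l)$ only when the record is opened.

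Work in this experiment. Fix an epoch index $j\le K$ and a task index $k\le K$. If epoch $j$ occurs, consider the planner for task $k$ with the data of epoch $j$, whether or not episode $k$ belongs to that epoch. Otherwise let all its sets $B_h$ be empty.

Fix $h$. Condition on the past, on the selection of records in epoch $j$, and on the outcomes in $D_{h+1},\dots,D_H$. This fixes $v_{h+1}$ and $\Lambda_h$. The outcomes in $D_h$ remain independent, each with its correct law.

**Step 2: a fixed state.** Fix $x,a,\theta$ and a coordinate $i$, and write $\phi=\phi(x,a)$. Assumption 3.1 and (3) give $q_{h,i}(\cdot,\cdot,\theta)=\langle\phi(\cdot,\cdot),w\rangle$ for some $w$ with $\|w\|_2\le2H\sqrt d$. For the clock, this uses $1=\langle\phi,\mu_h(\mathcal S)\rangle$.

Let $\varepsilon_l=y_{l,i}+v_{h+1,i}(x'_l,\theta)-\langle\phi_l,w\rangle$. The regression error is

$$\sum_{l\in D_h}(\phi^\top\Lambda_h^{-1}\phi_l)\,\varepsilon_l-\frac1d\phi^\top\Lambda_h^{-1}w.$$

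Since $\Lambda_h\succeq I/d$, the last term has absolute value at most $2H\|\phi\|_{\Lambda_h^{-1}}$. The $\varepsilon_l$ are independent and centered, and each lies in an interval of length $2H$. Their squared coefficients sum to at most $\|\phi\|^2_{\Lambda_h^{-1}}$. By Hoeffding's inequality, the sum exceeds $H\sqrt{2M\iota}\,\|\phi\|_{\Lambda_h^{-1}}$ in absolute value with probability at most $2e^{-M\iota}$.

Note that $2H+H\sqrt{2M\iota}\le\beta$. Put $\Xi=60dAHK/\delta$. A union bound over $a,\theta,i$, using (2), shows that every fixed $x$ satisfies

$$\Pr(x\in B_h)\le2AM\,\Xi^M\,\Xi^{-4M}\le2A\,\Xi^{-3}.\tag{8}$$

For $h=1$, this applies to the fixed state $x_1^k$.

**Step 3: all transition laws.** Let $d'\le d$ be the dimension of the span of the features. Choose $d'$ pairs $(x^{(l)},a^{(l)})$ whose features span a volume at least half the supremum. By Cramer's rule, every feature is a combination of these with coefficients in $[-2,2]$. For $h\ge2$, it follows that

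$$\sup_{x,a}P_{h-1}(B_h\mid x,a)\le2\sum_{l\le d'}P_{h-1}(B_h\mid x^{(l)},a^{(l)}).$$

By (8) and Fubini's theorem, the right side has mean at most $4dA\,\Xi^{-3}$. By Markov's inequality, it exceeds $\epsilon/H$ with probability at most $20dAHK\,\Xi^{-3}$.

A union bound over the $K^2H$ triples $(j,k,h)$ gives total failure probability at most $20dAH^2K^3\,\Xi^{-3}\le\delta/3$. ∎

## C. Proof of Lemma 5.5

We use the regret bound for exponential weights (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Suppose there are at most $M$ experts, with gains in an interval of length $3H$. With our $\eta$, each expert's average gain over $n$ rounds exceeds the algorithm's by at most $3H\sqrt{\log M/(2n)}\le\epsilon$.

We argue by backward induction. At step $H+1$ both sides of the inequality are zero. Assume the claim at step $h+1$. Since $v_{h+1}\ge0$, almost surely every $\theta'\in\Theta$ satisfies

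$$\langle\theta',v_{h+1}(x_{h+1},\theta')\rangle\ge\langle\theta',V^\pi_{h+1}(\tau_{h+1})\rangle-H\,\mathbb 1\{x_{h+1}\in B_{h+1}\}.$$

Add $\langle\theta',\ell_h(x_h,a_h)\rangle$ and take expectations given $\tau_h$. With $V=V_h^\pi(\tau_h)$, Lemma 5.4 yields

$$\mathbb E^\pi\big[\langle\theta',q_h(x_h,a_h,\theta')\rangle\mid\tau_h\big]\ge\langle\theta',V\rangle-\epsilon.$$

If $x_h\notin B_h$, then (4) gives

$$\max_a\langle\theta',\hat q_h(x_h,a,\theta')\rangle\ge\langle\theta',V\rangle-\epsilon\qquad\text{for all }\theta'\in\Theta.\tag{9}$$

Consider the run of $\mathrm{Plan}_h(x_h,\theta)$ with target $t=\epsilon\lfloor\langle\theta,V\rangle/\epsilon\rfloor$. Every test satisfies $\langle u_c,V\rangle\ge\gamma_c$. This follows from the choice of $t$, the feasibility of $\pi$, and the fact that the clock coordinate of $V$ is $H$ when $h=1$.

In round $s$, put $u=\sum_c\xi_s(c)u_c$. By (2), (9) and (2) again,

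$$\langle u,z_s\rangle\ge\langle\theta^{(s)},z_s\rangle-\epsilon\ge\langle\theta^{(s)},V\rangle-2\epsilon\ge\langle u,V\rangle-3\epsilon\ge\sum_c\xi_s(c)\gamma_c-3\epsilon.$$

View test $c$ as an expert with gain $\gamma_c-\langle u_c,z_s\rangle\in[-2H,H]$. The algorithm gains at most $3\epsilon$ in every round. So every test has average gain at most $4\epsilon$, and $t$ is accepted.

The call therefore does not quit. Its largest accepted target is at least $t$, which gives

$$\langle\theta,v_h(x_h,\theta)\rangle\ge t-4\epsilon+5\epsilon\ge\langle\theta,V\rangle.\qquad∎$$

## D. Proof of Lemma 5.6

Fix the task and the opened data. All expectations are over one execution of $\pi_k$. Let $T$ be the step at which the planner quits, with $T=H+1$ if it never does. Keep the price constant after step $T$. Let $\mathcal F_h$ be generated by $\tau_h$ and $\theta_1,\dots,\theta_h$, so that $\{T>h\}\in\mathcal F_h$. Define

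$$Y_h=v_h(x_h,\theta_h)\,\mathbb 1\{T>h\},\qquad E_h=3\beta\,\omega_h(x_h,a_h)+2H\,\mathbb 1\{x_h\in B_h\}+\frac1K,$$

and let $E=\sum_hE_h$. Lemma 5.4 gives $\mathbb E[E]\le3\beta W_k+2H\epsilon+H/K\le\Delta_k$.

On $\{T>h\}$, the definition of the lottery gives

$$Y_h=\mathbb E[\hat q_h(x_h,a_h,\theta_{h+1})\mid\mathcal F_h]+\tfrac1K\mathbf 1.$$

On the same event, $Y_{h+1}=v_{h+1}(x_{h+1},\theta_{h+1})$, because a call that quits has value zero. Use (4) outside $B_h$, and $\hat q_h\le2H\mathbf 1$ inside it. Since $\theta_{h+1}$ is drawn before $x_{h+1}$, we obtain

$$Y_h\le\mathbb E\big[\ell_h(x_h,a_h)\mathbb 1\{T>h\}+Y_{h+1}+E_h\mathbf 1\mid\mathcal F_h\big].$$

This also holds on $\{T\le h\}$, where $Y_h=0$. Iterating,

$$Y_h\le\mathbb E\Big[\sum_{h'=h}^H\ell_{h'}(x_{h'},a_{h'})\mathbb 1\{T>h'\}+E\,\mathbf 1\ \Big|\ \mathcal F_h\Big].\tag{10}$$

**Regret.** Since $x_1^k\notin B_1$, Lemma 5.5 shows that the first call does not quit. Taking the supremum over feasible policies gives $Y_{1,0}\ge V_k^\star$. The reward coordinate of (10) then yields $V_k^\star-V^{\pi_k}_{r,1}(x_1^k)\le\Delta_k$.

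**Time after quitting.** By (3), the clock coordinate of $Y_1$ is at least $H$. So (10) gives $H\le\mathbb E[T-1]+\Delta_k$. Hence the nonnegative variable $Z=E+(H+1-T)$ has mean at most $2\Delta_k$.

**Violation.** We claim that, for all $h$ and $i\in[m]$,

$$b^k_{h,i}(x_h)\le\mathbb E\Big[\sum_{h'=h}^Hg_{h',i}(x_{h'},a_{h'})+Z\ \Big|\ \mathcal F_h\Big].$$

On $\{T>h\}$ this follows from (3) and (10). On $\{T\le h\}$ it follows from $b^k_{h,i}\le H_h\le H+1-T$. Conditioning on $\tau_h$ gives

$$b^k_{h,i}(x_h)-V^{\pi_k}_{g_i,h}(\tau_h)\le\mathbb E[Z\mid\tau_h].$$

The right side is a nonnegative martingale in $h$ and does not depend on $i$. Let $X\in[0,H]$ be the largest positive shortfall in the episode. Doob's maximal inequality gives $\Pr(X>u)\le2\Delta_k/u$. Therefore

$$\mathbb E[X]\le\frac1K+\int_{1/K}^H\frac{2\Delta_k}u\,du=\frac1K+2\Delta_k\log(HK).\qquad∎$$

## E. Running Time

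Within an episode, $\mathrm{Plan}_h$ is called at no more than $K+1$ states: the visited state and the successors stored in $D_{h-1}$. Let $\Theta_h$ be the set of prices with which it is called, so $\Theta_1=\{e_0\}$.

If $h>1$ and $b_h\equiv0$, there is only one test. The procedure then passes on its input price, and $\Theta_{h+1}\subseteq\Theta_h$. At each of the other steps, of which there are at most $L+1$,

$$|\Theta_{h+1}|\le(K+1)(5HK+1)\,n\,|\Theta_h|.$$

In addition, $|\Theta_h|\le|\Theta|\le(60HK)^{m+2}$. For $K\ge\max\{2,m,H\}$, these bounds give $|\Theta_h|=K^{O(\min\{m,L\})}$.

With caching, each planner call and each regression costs $\mathrm{poly}(d,A,K)$, excluding recursive calls. Summing over steps and episodes completes the proof of Theorem 5.1. ∎

## F. Proofs of the Lower Bounds

### F.1. Proof of Theorem 5.7

Under ETH, no algorithm decides whether an $N$-vertex graph has an $L$-clique in time $f(L)N^{o(L)}$, for any computable $f$ (Chen et al., 2006). Their reduction is deterministic, so the same holds for randomized algorithms under randomized ETH.

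**Construction.** Take a graph on $[N]$ with at least one edge, and let $2\le L\le N$. The states are $[N]$, the actions are $[N]^2$, and $H=L+\binom L2$. All rewards are zero.

At step $i\le L$, the first component of the action names a vertex $u_i$, which becomes the next state. These steps pay no utility.

Each later step corresponds to one pair $i<j$ and leads to state 1. Its action names an ordered edge $(\alpha_{ij},\alpha_{ji})$, with non-edges interpreted as one fixed edge. Put

$$\chi(u)=\big(u/N,\ 1-u^2/N^2\big).$$

The step pays $\chi(\alpha_{ij})$ in utilities $2i-1,2i$, pays $\chi(\alpha_{ji})$ in utilities $2j-1,2j$, and pays zero in the others.

For $i\in[L]$, the threshold at step $i+1$ in state $u$ is $(L-1)\chi(u)$ for utilities $2i-1,2i$. All other thresholds are zero. These thresholds are admissible, since $H_{i+1}\ge\binom L2\ge L-1$. One-hot features satisfy Assumption 3.1 with $d=N^3$. If the graph has an $L$-clique, naming its vertices and edges is a feasible policy.

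**Small violation reveals a clique.** Consider any policy whose expected largest shortfall is $\varepsilon$. For each $i$,

$$\sum_{j\ne i}\frac{(\alpha_{ij}-u_i)^2}{N^2}=\sum_{j\ne i}\frac{\alpha_{ij}^2-u_i^2}{N^2}+\frac{2u_i}N\sum_{j\ne i}\frac{u_i-\alpha_{ij}}N.$$

Given $\tau_{i+1}$, the expectations of the two sums on the right are the signed shortfalls of utilities $2i$ and $2i-1$. Thus $\mathbb E\sum_{j\ne i}(\alpha_{ij}-u_i)^2\le3N^2\varepsilon$.

All labels are integers. So with probability at least $1-3LN^2\varepsilon$, we have $\alpha_{ij}=u_i$ for all $i\ne j$. In that case $u_1,\dots,u_L$ form a clique.

**Reduction.** Run the supposed algorithm for

$$K=\big\lceil\big(6LN^2f(L)(dAH)^C\big)^{1/c}\big\rceil$$

episodes, stopping it if it exceeds its time bound. Accept if some episode names a clique. We never accept a graph without one.

If a clique exists, the expected violation of a uniformly chosen episode is at most $1/(6LN^2)$. We then accept with probability at least $1/2$. Since $K\le f_1(L)N^{O(1)}$, the running time is $f_2(L)N^{o(L)}$, for computable $f_1$ and $f_2$. This contradicts randomized ETH. ∎

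### F.2. Proof of Proposition 5.8

The construction uses one-time pads, a device familiar from lower bounds in adaptive data analysis.

Let $\mathcal A=\{0,1\}$ and $\phi(x,a)=e_a$. The states at step 2 are triples $(a,i,z)\in\{0,1\}\times[2K]\times\{0,1\}^K$. Draw independent uniform keys $z_{a,i}\in\{0,1\}^K$.

At step 1, action $a$ pays nothing and leads to $(a,i,z_{a,i})$, with $i$ uniform. At step 2, action 0 pays reward 1 and utility 0, while action 1 pays reward 0 and utility 1. Both lead to a fixed terminal state. Assumption 3.1 holds with $d=2$.

Before episode $k$, draw a uniform bit $s_k$. Let $\rho^k_{a,i}=1$ if $a=s_k$ and the pair $(a,i)$ has not been visited, and let $\rho^k_{a,i}=0$ otherwise. Set $b_1^k=0$ and

$$b_2^k(a,i,z)=z(k)\oplus z_{a,i}(k)\oplus\rho^k_{a,i}.$$

At a reachable state this threshold equals $\rho^k_{a,i}$. Playing $1-s_k$ and then taking the reward is feasible, so $V_k^\star=1$.

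For visited pairs, $\rho^k_{a,i}=0$. For unvisited pairs, the bits $z_{a,i}(k)$ are uniform and independent of all earlier observations. Hence the entire function $b^k$ is independent of $s_k$ given the past, and so is the agent's first action. Fewer than $K$ pairs have been visited, so the agent meets threshold 1 with probability at least $1/4$.

The regret of the episode is $\Pr(a_2=1)$, and its violation is $\Pr(b_2^k(x_2)=1,\ a_2=0)$. Their sum is at least $\Pr(b_2^k(x_2)=1)$. Summing over $k$ gives at least $K/4$ on average over the keys, and hence for some fixed choice of keys. ∎
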